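# The Exact Price of Interpolation in Nearest Neighbor Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolated nearest neighbor algorithms fit noisy labels exactly and still attain minimax rates on regular designs. The traditional $k$-NN method is consistent for every distribution, regular or not. We ask whether an interpolating algorithm can share this property, and how many neighbors it would have to consult. We prove that no algorithm that interpolates stably under perturbations of the inputs is universally consistent. The best possible worst-case asymptotic excess risk is exactly $0.7213\ldots$ times that of 1-NN. If only continuity in the query is required, an algorithm that consults $k$ neighbors can be universally consistent if and only if $\liminf k/n>0$. When $k\to\infty$ and $k=o(n)$, the optimal constant is $0.5968\ldots$. Uniformly over all design densities, it is this constant times $1-k/n$. The results hold in every dimension, for regression and classification, and each optimum is attained by a logarithmic weight with a suitable normalizer.

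## 1 Introduction

Models that fit noisy training labels exactly often predict well (Zhang et al., 2016). Nearest neighbor (NN) algorithms are among the simplest for which this can be proved. Let $x_{(i)}$ be the $i$th closest training input to a query $x$, and let $y_{(i)}$ be its label. The interpolated-NN estimator is

$$
\widehat\eta(x)=\sum_{i=1}^k w_i\,y_{(i)},\qquad w_i\propto\phi\left(\frac{\|x_{(i)}-x\|}{\|x_{(k+1)}-x\|}\right),\qquad \phi(0+)=\infty. \tag{1}
$$

Belkin, Hsu and Mitra (2018) studied polynomial $\phi$. Xing, Song and Cheng (2018) proposed $\phi(t)=1-c\log t$ and obtained minimax rates for regression and classification. They later showed that mild interpolation can improve on the constant of $k$-NN (Xing, Song and Cheng, 2022).

These comparisons assume a regular design density. Traditional $k$-NN needs none: it is consistent for every distribution when $k\to\infty$ and $k/n\to0$ (Stone, 1977), and the bounds of Chaudhuri and Dasgupta (2014) also apply without a density. Could another weight, another normalizer in (1), or any other use of the $k$ neighbors give an interpolating algorithm with this guarantee? Interpolation here means, as for (1), that the prediction *tends to* $y_i$ as $x\to x_i$. Without this requirement one could simply overwrite $k$-NN at the training points.

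The existing positive results mostly restrict the design. The Hilbert kernel estimator is consistent for bounded labels whenever $X$ has a density (Devroye, Györfi and Krzyżak, 1998). Singular kernels attain optimal rates for regular densities (Belkin, Rakhlin and Tsybakov, 2019; Chhor, Sigalla and Tsybakov, 2022). Haas et al. (2023) obtain "almost universal" consistency under a polynomial bound on the mass of balls. Closest to our question, Mücke and Steinwart (2019) construct a universally consistent interpolating histogram. Its spike widths, which may be zero, are capped by the smallest spacing in the whole sample. We borrow this cap for one of our algorithms. The existing negative results concern particular kernels (Rakhlin and Zhai, 2019; Barzilai, Kornowski and Shamir, 2025), estimators of controlled Sobolev norm (Haas et al., 2023), or adversarially perturbed test points (Peng and Yang, 2026).

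Our lower bounds are for the ordinary risk, and they assume neither linearity in the labels nor any rate of continuity. We prove three results, each with matching upper and lower bounds.

- **Stable algorithms.** If the convergence to $y_i$ survives small perturbations of the training inputs, universal consistency is impossible. The optimal worst-case risk is $c_1=0.7213\ldots$ times that of 1-NN (Theorem 4). The lower bound covers (1) and the Hilbert kernel.
- **Local algorithms.** An interpolating algorithm that sees only $k_n$ neighbors can be universally consistent exactly when $\liminf k_n/n>0$. Otherwise, for $k_n\to\infty$, the optimal constant is $c_2=0.5968\ldots$ (Theorem 7).
- **Uniform guarantees.** If $k_n\to\infty$ and $k_n/n\to\kappa$, the optimal constant uniformly over design densities is $c_2(1-\kappa)$ (Theorem 9). A uniformly consistent algorithm must therefore consult all but $o(n)$ of the sample.

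## 2 Interpolated-NN Algorithms and Model Assumptions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid copies of a test pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with $\mathbb EY^2<\infty$. Write $X_0=X$, let $\mu$ be the law of $X$, and let $\mathcal A$ be its set of atoms. Put $\eta(x)=\mathbb E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. Let $r_i$ be the Euclidean distance from the query to its $i$th nearest neighbor, with ties broken by index.

A *rule* is a sequence of Borel maps $\widehat\eta_n(x;D)$, where $D=(x_i,y_i)_{i\le n}$. For labels in $\{0,1\}$, set $\widehat g=1\{\widehat\eta\ge1/2\}$ and $g=1\{\eta\ge1/2\}$. The two risks are

$$
\mathrm{MSE}_n=\mathbb E(\widehat\eta(X)-\eta(X))^2,\qquad \mathrm{Reg}_n=P(\widehat g(X)\ne Y)-P(g(X)\ne Y).
$$

A rule is *universally consistent* if $\mathrm{MSE}_n\to0$ for every distribution. The noise levels are

$$
\bar\sigma^2=\sup_x\sigma^2(x),\qquad \bar\tau=\sup_x|2\eta(x)-1|\min\{\eta(x),1-\eta(x)\}\le\tfrac18 .
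$$

When $Y$ has law $\nu$ and is independent of $X$, we denote the joint law by $\mu\otimes\nu$. In that case $\bar\sigma^2$ and $\bar\tau$ are exactly the two risks of 1-NN.

Our assumptions concern the rule. In the first two, $x_i$ is any input that occurs only once in $D$.

- **A.1 Interpolation:** $\widehat\eta_n(x_i;D)=y_i$, and $x\mapsto\widehat\eta_n(x;D)$ is continuous at $x_i$.
- **A.2 Stable interpolation:** $\widehat\eta_n(x_i;D)=y_i$, and with the labels held fixed, $\widehat\eta_n$ is jointly continuous in the query and the inputs at $(x_i,x_1,\dots,x_n)$.
- **A.3 Locality:** $\widehat\eta_n(x;D)$ depends only on $n$, $x$ and the list $(x_{(i)},y_{(i)})_{i\le k}$, where $k=k_n\le n$.

Clearly (A.2) implies (A.1). If $\phi$ is positive and bounded on every $[t,1]$ with $t>0$, then (1) satisfies (A.2), and it satisfies (A.3) with $k+1$ neighbors. A data-dependent choice among finitely many stable rules is stable, so cross-validating $k$ preserves (A.2).

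For the upper bounds, take $m=m_n\to\infty$ with $m\ge2$ and $m/n\to0$, and define

$$
\widehat\eta(x)=\frac{\phi(r_1/s)\,y_{(1)}+\sum_{i=2}^m y_{(i)}}{\phi(r_1/s)+m-1},\qquad \phi(t)=1+\max\{0,\log(1/t)\}. \tag{2}
$$

We read $0/0$ as $1$, and return $y_{(1)}$ when $r_1=0<s$. There are two choices of the normalizer $s$.

- The *ratio rule* uses $s=r_2$. It satisfies (A.2).
- The *spacing rule* uses $m\le k$ and $s=\min\{r_2,\gamma(x)\}$. Here $\gamma(x)$ is the smallest nonzero distance between two of the $k$ nearest neighbors, or $\infty$ if there is none. It satisfies (A.1) and (A.3).

The constants in our results are

$$
H(t)=\frac12\sum_{j\in\mathbb Z}2^jt\,e^{-2^jt},\qquad c_1=\max_{t>0}H(t),\qquad c_2=\max_{\lambda>0}\frac{2\{1-(1+\lambda)e^{-\lambda}\}}{\lambda}.
$$

The function $H$ is continuous and $H(2t)=H(t)$, so $\limsup_nH(n)=c_1$.

For uniform statements, fix $A,\sigma_0>0$ and $\alpha\in(0,1]$. Consider distributions for which $X$ has a density on $[0,1]^d$ and $|\eta(x)-\eta(x')|\le A\|x-x'\|^\alpha$. Let $\mathcal P$ contain those with $\bar\sigma\le\sigma_0$, and let $\mathcal P_{01}$ contain those with binary labels.

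We use two standard facts about the plain $m$-NN estimator $\bar\eta$ (Stone, 1977; Biau and Devroye, 2015, Chapter 10). For every distribution, $p\in\{1,2\}$ and $f\in L^p(\mu)$,

$$
\mathbb E(\bar\eta(X)-\eta(X))^2\to0,\qquad \mathbb E|f(X_{(1)})-f(X)|^p\to0. \tag{3}
$$

Dominated convergence over the atoms, and (3) with $f=1_{\mathcal A}$, give

$$
P(X\in\mathcal A,\ r_2>0)\to0,\qquad P(X\notin\mathcal A,\ X_{(1)}\in\mathcal A)\to0. \tag{4}
$$

Suprema of Borel functions that appear below are universally measurable, so their probabilities are well defined.

## 3 Main Results

We first reduce both risks to the probability that the rule copies a single label. We then determine this probability for stable rules and for local rules.

### 3.1 Over-Fitting Cannot Always Be Hidden

Interpolation places a spike at every training point. The spikes are harmless if test points rarely land in them. However, a design can put a test point far closer to its nearest neighbor than any distance the rule takes into account.

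A stable rule cannot keep narrowing one spike as other training points approach each other, so every sufficiently isolated pair is exposed. A local rule can react to the close pairs that it sees. But along a progression $4,4^2,4^3,\dots$, each point is nearer to all its predecessors than to its successor. The closer pairs can then be hidden to the right.

For $\mu\otimes\nu$, where $\eta$ and $g$ are constant, we use the bounded losses

$$
L_M(z)=\min\{(z-\eta)^2,M\},\qquad L_{01}(z)=|2\eta-1|\,1\{1\{z\ge1/2\}\ne g\}.
$$

We have $\mathbb EL_M(Y)\uparrow\bar\sigma^2$ as $M\to\infty$. For binary labels, $\mathbb EL_{01}(Y)=\bar\tau$ and $\mathrm{Reg}_n=\mathbb EL_{01}(\widehat\eta(X))$.

**Lemma 1.** *Let the labels be iid with law $\nu$, independent of the inputs, whose joint law may vary with $n$. Suppose that an event $E_n$ and an index $I_n$ are jointly independent of the labels, and that $1_{E_n}(\widehat\eta(X)-Y_{I_n})\to0$ in probability. Then, for $L=L_M$, and for $L=L_{01}$ if the labels are binary,*

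$$
\mathbb EL(\widehat\eta(X))\ge P(E_n)\,\mathbb EL(Y)-o(1).
$$

*Proof.* Given $E_n$, the label $Y_{I_n}$ has law $\nu$. The loss $L_M$ is bounded and Lipschitz. The loss $L_{01}$ is constant near $0$ and near $1$. ∎

The converse reduction is proved in Appendix A.

**Lemma 2.** *For either version of (2), fix $\delta\in(0,1)$ and let $F=\{r_1<\delta s\}$. For every distribution, with binary labels in the second bound,*

$$
\mathrm{MSE}_n\le\mathbb E[\sigma^2(X)1_F]+o(1),\qquad \mathrm{Reg}_n\le\bar\tau P(F)+o(1).
$$

*The bounds $\mathrm{MSE}_n\le\sigma_0^2P(F)+o(1)$ and $\mathrm{Reg}_n\le P(F)/8+o(1)$ hold uniformly over $\mathcal P$ and $\mathcal P_{01}$, respectively.*

### 3.2 Stable Interpolation

The sharp constant rests on an inequality saying that balanced splitting produces asymptotically the most isolated pairs. Its proof is in Appendix B.

**Lemma 3.** *Give the nodes of a binary tree nonnegative masses, so that the mass of each internal node $u$ is the sum of the masses $a_u,b_u$ of its children. If the root has mass $t$, then*

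$$
\sum_u a_ub_u\,e^{-a_u-b_u}\le\frac{c_1}{2}\,t .
$$

**Theorem 4 (Price of Stable Interpolation).**

*(a) For every rule satisfying (A.2) and every $\nu$ of finite variance, there is an atomless $\mu$ on $[0,1]^d$ such that, under $\mu\otimes\nu$,*

$$
\mathrm{MSE}_n\ge H(n)\,\bar\sigma^2-o(1).
$$

*If $\nu$ is binary, then also $\mathrm{Reg}_n\ge H(n)\,\bar\tau-o(1)$.*

*(b) For every distribution, the ratio rule satisfies $\limsup\mathrm{MSE}_n\le c_1\bar\sigma^2$ and, for binary labels, $\limsup\mathrm{Reg}_n\le c_1\bar\tau$.*

*Proof.* (a) For a label vector $y$, let $\omega_n(w,h;y)$ be the supremum of $|\widehat\eta_n(x;D)-y_i|$ over all $i$ and all $x,x_1,\dots,x_n\in[0,1]^d$ such that

$$
\|x-x_i\|\le w,\qquad \|x-x_{i'}\|\ge h\quad(i'\ne i).
$$

For fixed $n$, $y$ and $h>0$, this tends to zero as $w\to0$. Otherwise compactness would produce a limiting configuration that violates (A.2).

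Put $h_0=1/2$. Successively choose $0<h_j\le h_{j-1}/4$ so small that

$$
P\big(\omega_n(2h_j,h_{j-1}/2;Y_1,\dots,Y_n)>1/j\big)\le1/j\qquad\text{for all }n\le4^j.
$$

Let $\mu$ be the law of $e_1\sum_{j\ge0}\beta_jh_j$, where the digits $\beta_j$ are independent fair bits. Two points whose digits first differ at position $j$ are at a distance in $[2h_j/3,\,4h_j/3]$.

Let $E_{n,j}$ be the event that exactly one training point shares the digits $\beta_0,\dots,\beta_{j-1}$ with $X$, and that this point differs from $X$ in $\beta_j$. These events are disjoint in $j$ and independent of the labels. On $E_{n,j}$ we have $r_1\le2h_j$ and $r_2\ge h_{j-1}/2$. Hence, for $E_n=\bigcup_{j\ge\log_4n}E_{n,j}$,

$$
P\big(E_n,\ |\widehat\eta(X)-Y_{(1)}|>1/\log_4n\big)\le1/\log_4n .
$$

Moreover,

$$
P(E_n)=\frac12\sum_{j\ge\log_4n}n2^{-j}(1-2^{-j})^{n-1}\ge H(n)-o(1).
$$

For the last step, keep the terms with $1/K\le n2^{-j}\le K$, and let $n\to\infty$ and then $K\to\infty$. Lemma 1 now gives (a).

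(b) We show that, for every $\mu$ and $n\ge2$,

$$
P(0<r_1<\delta r_2)\le\frac{n}{n-1}\,c_1+2d\delta. \tag{5}
$$

Take a grid of half-open cubes of side $K$, shifted uniformly at random and independently of the sample. Bisect each cube repeatedly, cycling through the coordinates. This gives a forest of binary trees.

Fix a sample with $0<r_1<\delta r_2$ and $r_2\le K$. Choose a side length $h=K2^{-j}$ with $h\sqrt d<r_2\le2h\sqrt d$. The grid of side $h$ separates $X$ from $X_{(1)}$ with probability at most $\sqrt d\,r_1/h\le2d\delta$. If it does not separate them, their cube contains no other sample point. Some node then contains $X$ and exactly one training point, with the two in different children.

Now condition on the grid instead, and let $a_u,b_u$ be the $\mu$-masses of the children of $u$. The probability that such a node exists is at most

$$
\sum_u2n\,a_ub_u(1-a_u-b_u)^{n-1}\le2n\sum_ua_ub_u\,e^{-(n-1)(a_u+b_u)}\le\frac{n}{n-1}\,c_1.
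$$

Here we applied Lemma 3 to each tree, with masses multiplied by $n-1$. Letting $K\to\infty$ proves (5).

By (4), $P(r_1=0<r_2)\to0$. Apply Lemma 2 and let $\delta\to0$. ∎

**Remark 1.** Since $H>0.7213$ everywhere (Section 4), a stable rule fails at *every* large sample size, even when $\eta$ is constant. A singular design cannot be avoided in general, because the Hilbert kernel rule is stable and is consistent for all densities with bounded labels.

### 3.3 Local Interpolation

We now assume only (A.1) and (A.3). Such a rule might infer the fine structure of $\mu$ from the exact digits of the inputs, so the unfavorable design has to be randomized.

Fix $R\le1/8$ and random points $Z_1,\dots,Z_V\in[0,1]^d$. Let $\lambda$ attain the maximum defining $c_2$, and put

$$
T=\lceil n/(\lambda V)\rceil,\qquad h=R\,4^{-T}.
$$

Every symbol $\xi$ below denotes an independent random vector with a fixed $C^\infty$ density that is positive exactly on the open unit ball. Comb $u\le V$ has $T$ teeth, centered at

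$$
C_{uj}=Z_u+4^jh\,e_1+\tfrac h2\,\xi_{uj},\qquad 1\le j\le T.
$$

Tooth $j$ has deterministic widths $h/2\ge w_{j1}\ge\dots\ge w_{jn}>0$. In a *comb sample*, each of $X_0,\dots,X_n$ receives an independent uniform *address* $(u,j,l)$ and is placed at $C_{uj}+w_{jl}\xi$. We call $l$ its *level*. The labels are iid with law $\nu$, independent of everything else.

**Lemma 5.** *Let a rule satisfy (A.1) and (A.3), and let $n\to\infty$ along a sequence on which $k_n/n\to\kappa$. One can choose the widths, and events $E_n$ and indices $I_n$ determined by the addresses, so that $\liminf P(E_n)\ge c_2(1-V\kappa)$ and*

$$
P\big(E_n,\ |\widehat\eta(X)-Y_{I_n}|>1/n\big)\le\frac1n+P\Big(\min_{u\ne u'}\|Z_u-Z_{u'}\|\le5R\Big).
$$

*Probabilities include the randomness of the centers.*

In the other direction, the spacing rule exposes at most one pair in each cell of a suitable partition.

**Lemma 6.** *For every $\mu$ and $q\in(0,1/2]$, there is a random countable partition $\mathcal Q$ of $\mathbb R^d\setminus\mathcal A$, with law depending only on $\mu$ and $q$, that has the following property. If $q\le k/(2n)$, $\delta\le1/2$, and $S$ is a Borel set disjoint from $\mathcal A$, then the spacing rule satisfies*

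$$
P(F,\ X\in S,\ X_{(1)}\in S)\le\frac{2}{n+1}\,\mathbb E\sum_{Q\in\mathcal Q}\pi_n\big(\mu(Q\cap S)\big)+10d\delta+\frac5{nq}, \tag{6}
$$

*where $\pi_n(p)=P(\mathrm{Bin}(n+1,p)\ge2)$. In particular,*

$$
P(F,\ X\in S,\ X_{(1)}\in S)\le\frac n{n-1}\,c_2\,\mu(S)+10d\delta+\frac{10}k. \tag{7}
$$

Both lemmas are proved in Appendix C.

**Theorem 7 (Price of Local Interpolation).**

*(a) Suppose $\liminf k_n/n=0$. For every rule satisfying (A.1) and (A.3), and every $\nu$ of finite variance, there is an atomless $\mu$ on $[0,1]^d$ with $\limsup\mathrm{MSE}_n\ge c_2\bar\sigma^2$ under $\mu\otimes\nu$. If $\nu$ is binary, there is also one with $\limsup\mathrm{Reg}_n\ge c_2\bar\tau$.*

*(b) If $k_n\to\infty$, then for every distribution the spacing rule satisfies $\limsup\mathrm{MSE}_n\le c_2\bar\sigma^2$ and, for binary labels, $\limsup\mathrm{Reg}_n\le c_2\bar\tau$.*

*(c) If $\liminf k_n/n>0$, the spacing rule is universally consistent.*

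*Proof.* (a) As in the classical slow-convergence arguments (Devroye, Györfi and Lugosi, 1996, Chapter 7), we build a random distribution and apply Fatou's lemma. We grow a tree whose nodes have random positions, with the root at the center of the unit cube. All numerical parameters are deterministic.

Suppose that the $V$ nodes of depth $t-1$ have almost surely distinct positions $Z_1,\dots,Z_V$. Choose $R_t$ so small that these are more than $5R_t$ apart with probability at least $1-1/t$. We also require $R_1\le1/8$ and $R_t\le R_{t-1}/2$, and impose one further smallness condition below. By Lemma 5 with $R=R_t$ and $\kappa=0$, there are $n_t>n_{t-1}$ and widths for which the comb sample satisfies

$$
P(E_{n_t})\ge c_2-\frac1t,\qquad P\big(E_{n_t},\ |\widehat\eta(X)-Y_{I_{n_t}}|>1/t\big)\le\frac2t. \tag{8}
$$

Give node $u$ the children $(j,l,b)$, where $1\le b\le t(n_t+1)^2$, at the positions $C_{uj}+w_{jl}\xi_{ujlb}$. These positions are almost surely distinct, and each is within $2R_t$ of its parent.

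Positions converge along every infinite path, and the limit lies in $[0,1]^d$. Given the tree, let $\mu$ be the law of the limit along a uniformly random path. Two independent paths almost surely diverge. The difference of their limits then contains an independent absolutely continuous summand. Thus $\mu$ is almost surely atomless.

Draw $n_t+1$ points from $\mu$, averaging also over the tree. Their addresses $(u,j,l)$ at stage $t$ are independent and uniform. Independently of these, their indices $b$ are distinct with probability at least $1-1/t$. On this event their depth-$t$ positions have exactly the law of the comb sample, which has a joint Lebesgue density.

The later displacements are independent of these positions and have norm at most $4R_{t+1}$. Translation is continuous in $L^1$. We may therefore take $R_{t+1}$ so small that the sample from $\mu$ is within total variation distance $2/t$ of the comb sample, whatever the later parameters are.

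By (8) and Lemma 1, each bounded loss $L$ satisfies

$$
\liminf_t\mathbb EL(\widehat\eta_{n_t}(X))\ge c_2\,\mathbb EL(Y),
$$

where the expectation includes the tree. Apply the reverse Fatou lemma to the bounded conditional risks given $\mu$, and let $M\to\infty$ in $L_M$. This gives

$$
\mathbb E\limsup_t\mathrm{MSE}_{n_t}(\mu\otimes\nu)\ge c_2\bar\sigma^2 .
$$

Some realization of $\mu$ therefore has the required property. The loss $L_{01}$ gives the classification statement in the same way.

(b) Take $S=\mathbb R^d\setminus\mathcal A$. Since $F$ implies $r_2>0$, (4) and (7) give $\limsup P(F)\le c_2+10d\delta$. Apply Lemma 2 and let $\delta\to0$.

(c) Fix $q>0$ with $q\le k_n/(2n)$ for all large $n$, so that $\mathcal Q$ does not depend on $n$. We have

$$
\frac2{n+1}\,\pi_n(p)\le\min\Big\{\frac2{n+1},\,p\Big\}.
$$

The first term in (6) thus tends to zero by dominated convergence. Together with (4), this gives $\limsup P(F)\le10d\delta$. Since $\sigma^2(X)$ is integrable, Lemma 2 and $\delta\to0$ complete the proof. ∎

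**Corollary 8.** *A universally consistent rule satisfying (A.1) and (A.3) exists if and only if $\liminf k_n/n>0$.*

The spacing rule still averages only $m=o(n)$ labels. It needs the other neighbors solely to decide how narrow its spikes must be.

### 3.4 Uniform Guarantees over Densities

Plain $m$-NN is uniformly consistent over $\mathcal P$ and $\mathcal P_{01}$ (see Appendix A). An interpolating rule needs even more neighbors for this than Corollary 8 requires.

**Theorem 9 (Minimax Price over Densities).** *Let $k_n\to\infty$ and $k_n/n\to\kappa\in[0,1]$. With infima over rules satisfying (A.1) and (A.3),*

$$
\inf\sup_{\mathcal P}\mathrm{MSE}_n\to c_2(1-\kappa)\,\sigma_0^2,\qquad \inf\sup_{\mathcal P_{01}}\mathrm{Reg}_n\to\frac{c_2(1-\kappa)}8 .
$$

*The spacing rule attains both limits. The lower bounds already hold for constant $\eta$ and $C^\infty$ densities supported on finite unions of disjoint balls.*

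*Proof.* For the lower bounds, apply Lemmas 5 and 1 with $V=1$, $R=1/8$, and $Z_1$ the center of the cube. Take $\nu$ uniform on $\{\pm\sigma_0\}$, or Bernoulli$(1/4)$ for classification. Given the centers, the comb sample is iid from a density of the stated form. Some choice of centers has risk at least the average. This applies in particular to a rule that nearly attains the infimum at every $n$.

For the upper bounds, Lemma 2 reduces the problem to bounding $P(F)$ uniformly over densities. If $\kappa=0$, (7) suffices. Otherwise fix $\kappa'\in(0,\kappa)$, $\epsilon>0$ and $\delta\le1/(3d)$. We may assume $P(F)>\epsilon$. Since $r_1$ has a continuous law, there is $\rho>0$ with

$$
P(F,\ r_1>\rho)=\epsilon .
$$

On this event $\gamma(X)>\rho\sqrt d$. Hence some deterministic $x$ satisfies $P(\gamma(x)>\rho\sqrt d)\ge\epsilon$.

Let $B$ be a ball centered at $x$ with $\mu(B)=\kappa'$. With probability $1-o(1)$, uniformly in $\mu$, it contains at most $k$ training points. All of them are then among the $k$ nearest neighbors of $x$.

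Partition space into cubes $Q$ of side $\rho$, and put $p_Q=\mu(Q\cap B)$. Let $N$ count the pairs of training points that lie in a common set $Q\cap B$. For large $n$, the preceding two observations give $P(N=0)\ge\epsilon/2$. With $\Lambda=\mathbb EN=\binom n2\sum_Qp_Q^2$,

$$
\operatorname{Var}N\le\Lambda+n(n-1)(n-2)\sum_Qp_Q^3\le\Lambda+(2\Lambda)^{3/2}.
$$

Chebyshev's inequality bounds $\Lambda$ in terms of $\epsilon$ alone, so $\sum_Qp_Q^2\le C_\epsilon/n^2$. Let $3Q$ be the union of $Q$ and its adjacent cubes. By the Cauchy–Schwarz inequality,

$$
P(X\in B,\ r_1\le\rho)\le\sum_Qp_Q\min\{1,n\mu(3Q)\}\le\sum_Qp_Q\sqrt{n\mu(3Q)}\le\sqrt{3^dC_\epsilon/n}.
$$

On $F$ we have $r_1<r_2/3$, so $X$ and $X_{(1)}$ are each other's unique nearest neighbors among $X_0,\dots,X_n$. Exchanging their roles gives the same bound for $P(F,\ X_{(1)}\in B,\ r_1\le\rho)$. Now (7), with $S=B^c$, yields

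$$
P(F)\le\epsilon+2\sqrt{3^dC_\epsilon/n}+\frac n{n-1}\,c_2(1-\kappa')+10d\delta+\frac{10}k .
$$

Let $n\to\infty$, and then $\epsilon,\delta\to0$ and $\kappa'\uparrow\kappa$. ∎

**Remark 2.** For each $n$, the distributions in this lower bound satisfy the regularity assumptions of Xing, Song and Cheng (2018). Thus the dependence of their risk bounds on the design cannot be removed by any choice of weights.

**Remark 3.** If $k=n$ and $\mu$ is atomless, the spacing rule differs from $m$-NN only when $X$ belongs to the unique closest pair among $X_0,\dots,X_n$. This has probability at most $2/(n+1)$. For atomless designs, every bound on the expected excess classification risk of $m$-NN therefore transfers to an interpolating rule, at an additive cost of $2/(n+1)$.

## 4 Numerical Values

The function $H$ is known from the problem of whether a geometric sample has a unique maximum (Bruss and O'Cinneide, 1990). Poisson summation gives

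$$
H(t)=\frac1{2\log2}\sum_{l\in\mathbb Z}\Gamma\Big(1-\frac{2\pi il}{\log2}\Big)\,t^{2\pi il/\log2}.
$$

Since $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$, we get $|H(t)-1/(2\log2)|<8\cdot10^{-6}$. Hence $0.72133<H(t)<0.72136$ for all $t>0$.

The maximizer defining $c_2$ solves $e^\lambda=1+\lambda+\lambda^2$. This gives $\lambda\approx1.7933$ and $c_2\approx0.59685$. The table lists the optimal worst-case asymptotic risks given by the theorems.

| Class of rules | $\mathrm{MSE}/\bar\sigma^2$ | Excess classification risk |
|---|---|---|
| 1-NN | 1 | 0.1250 |
| Stable, any number of neighbors | 0.721 | 0.0902 |
| Local, $k\to\infty$ and $k=o(n)$ | 0.597 | 0.0746 |
| Local, $k\sim n/2$, uniformly over densities | 0.298 | 0.0373 |
| Local, $k\sim n/2$, each fixed distribution | 0 | 0 |

## 5 Conclusion and Discussion

Interpolated-NN matches $k$-NN on regular designs, but it cannot inherit Stone's theorem. A universally consistent interpolating rule must be unstable, and it must consult a positive fraction of the sample. Uniform consistency over densities requires almost the whole sample. When these conditions fail, the unavoidable loss is an explicit fraction of the 1-NN excess risk, independent of the dimension.

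Several questions remain. The lower bound in Theorem 7(a) holds along a subsequence, and we have not determined how often a rule with $k=o(n)$ must fail. We have also not determined the optimal constant for bounded $k$. Finally, our upper bounds use Euclidean grids, so the constants may differ in other metric spaces.

## Appendix A: Proof of Lemma 2

Write (2) as $\widehat\eta=\theta Y_{(1)}+(1-\theta)\bar\eta$, where

$$
\theta=\frac{\phi(r_1/s)-1}{\phi(r_1/s)-1+m}\in[0,1].
$$

Outside $F$ we have $\theta\le\log(1/\delta)/m$. Therefore

$$
\widehat\eta(X)-\eta(X)=1_F\,\theta\,(Y_{(1)}-\eta(X))+\Delta, \tag{9}
$$

where

$$
|\Delta|\le|\bar\eta(X)-\eta(X)|+\frac{\log(1/\delta)}m\,|Y_{(1)}-\eta(X)|.
$$

Applying (3) to $\eta$ and $\sigma^2$ shows that $Y_{(1)}-\eta(X)$ is bounded in $L^2$, and hence that $\|\Delta\|_2\to0$. Conditioning on the inputs gives

$$
\sqrt{\mathrm{MSE}_n}\le\big(\mathbb E[1_F\sigma^2(X_{(1)})]\big)^{1/2}+\|\eta(X_{(1)})-\eta(X)\|_2+\|\Delta\|_2 .
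$$

The regression bound follows from (3).

Suppose next that the labels are binary and $\widehat g(X)\ne g(X)$. One possibility is that $F$ occurs and $Y_{(1)}\ne g(X)$. Otherwise the first term in (9) is zero or moves the estimate toward $g(X)$, which forces $|\Delta|\ge|\eta(X)-1/2|$. Since $\mathrm{Reg}_n=\mathbb E[|2\eta(X)-1|\,1\{\widehat g(X)\ne g(X)\}]$,

$$
\mathrm{Reg}_n\le\bar\tau P(F)+\mathbb E|\eta(X_{(1)})-\eta(X)|+2\,\mathbb E|\Delta|.
$$

For uniformity, note that on $\mathcal P$ and $\mathcal P_{01}$,

$$
\mathbb E(\bar\eta(X)-\eta(X))^2\le\frac{\bar\sigma^2}m+A^2\,\mathbb Er_m^{2\alpha},\qquad \mathbb E(\eta(X_{(1)})-\eta(X))^2\le A^2\,\mathbb Er_m^{2\alpha}.
$$

Cut $[0,1]^d$ into $K^d$ equal cubes. At most $mK^d$ of the points $X_0,\dots,X_n$ lie in cubes containing $m$ or fewer points. Exchangeability gives $P(r_m>\sqrt d/K)\le mK^d/(n+1)$. Thus $\mathbb Er_m^{2\alpha}\to0$ uniformly in $\mu$. ∎

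## Appendix B: Proof of Lemma 3

Put $f(t)=t^2e^{-t}/4$ and

$$
f_-(t)=\sum_{j\le0}2^{-j}f(2^jt),\qquad f_+(t)=\sum_{j\ge1}2^{-j}f(2^jt).
$$

These nonnegative functions satisfy $f_-(t)+f_+(t)=tH(t)/2$ for $t>0$, and

$$
f_-(t)=2f_-(t/2)+f(t),\qquad f_+(t)=\tfrac12t^2e^{-2t}+\tfrac12f_+(2t). \tag{10}
$$

Define

$$
W(t)=\begin{cases}c_1t/2-f_-(t),&0\le t\le4,\\ f_+(t),&t>4.\end{cases}
$$

Then $0\le f_+(t)\le W(t)\le c_1t/2$. We prove that

$$
ab\,e^{-a-b}\le W(a)+W(b)-W(a+b)\qquad(a,b\ge0). \tag{11}
$$

Summing (11) over the internal nodes of a finite truncation of the tree bounds their total contribution by the sum of $W$ over the leaves. That sum is at most $c_1/2$ times the root mass, so the lemma follows by monotone convergence.

Since $W(0)=0$, we may assume $a,b>0$.

**Case 1: $t=a+b\le4$.** We must show that

$$
G(a)=f_-(t)-f_-(a)-f_-(t-a)-a(t-a)e^{-t}
$$

is nonnegative on $[0,t]$. We have $G(0)=G(t)=0$. Also $G(t/2)=0$ by (10), and $G'(t/2)=0$ by symmetry. The Hermite remainder formula gives, for some $\zeta\in[0,t]$,

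$$
G(a)=\frac{G^{(4)}(\zeta)}{24}\,a(a-t/2)^2(a-t).
$$

It therefore suffices to show $f_-^{(4)}(\zeta)+f_-^{(4)}(t-\zeta)\ge0$. Now

$$
f^{(4)}(z)=\tfrac14(z-2)(z-6)e^{-z},\qquad f_-^{(4)}(z)=\sum_{j\ge0}8^{-j}f^{(4)}(2^{-j}z).
$$

On $[0,2]$, $f^{(4)}$ is nonnegative and decreasing. On $[2,4]$, we have $f^{(4)}(z)\ge-(z-2)e^{-z}\ge-e^{-3}$. Consequently

$$
f_-^{(4)}\ge-e^{-3}\ \text{ on }[0,4],\qquad f_-^{(4)}\ge\frac{f^{(4)}(1)}8=\frac5{32e}>e^{-3}\ \text{ on }[0,2].
$$

One of $\zeta$ and $t-\zeta$ is at most $2$, which settles this case.

**Case 2: $a+b>4$.** Since $W\ge f_+$, with equality at $a+b$, it suffices to prove (11) for $f_+$. Assume $a\le b$.

Suppose $a\ge1$. The function $f$ is convex on $[4,\infty)$, so $f_+$ is convex on $[2,\infty)$. By (10),

$$
f_+(a)+f_+(b)=\frac{a^2e^{-2a}+b^2e^{-2b}}2+\frac{f_+(2a)+f_+(2b)}2\ge ab\,e^{-a-b}+f_+(a+b).
$$

Suppose $a<1$. Then $b>3$, so $be^{-b}\le3e^{-3}<0.15$. Also $f_+(b)\ge f_+(a+b)$, because $f$ decreases on $[2,\infty)$. It remains to show $f_+(a)\ge0.15\,ae^{-a}$.

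For $1/2\le a<1$, (10) gives

$$
\frac{f_+(a)}{ae^{-a}}\ge\frac{ae^{-a}}2\ge\frac{e^{-1/2}}4>0.15 .
$$

For $a<1/2$, the numbers $2^ja$ with $j\ge1$ meet each of $[1/2,1)$, $[1,2)$ and $[2,4)$. Hence

$$
\frac{f_+(a)}a=\frac14\sum_{j\ge1}2^ja\,e^{-2^ja}\ge\frac14\Big(\frac12e^{-1/2}+2e^{-2}+4e^{-4}\Big)>0.16 .
$$

This proves (11). ∎

## Appendix C: Proofs of Lemmas 5 and 6

### C.1 Proof of Lemma 5

**The event.** Let $(u,j)$ be the tooth of $X_0$, and let $N$ be the number of training points in it. Let $J$ be the set of training indices in the teeth $(u,j')$ with $j'\le j$. Define $E_n$ by two requirements:

1. $N\ge1$, the $N+1$ points in the tooth have distinct levels, and $X_0$ has one of the two largest levels.
2. $|J|\ge k$.

Let $I=I_n$ index the other point with one of the two largest levels.

Conditionally on $(u,j)$, the count $N$ is $\mathrm{Bin}(n,1/(VT))$, which converges to Poisson$(\lambda)$. The levels are uniform on $\{1,\dots,n\}$. The conditional probability of the first requirement does not depend on $(u,j)$, and it converges to

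$$
\sum_{N\ge1}\frac2{N+1}\,\frac{e^{-\lambda}\lambda^N}{N!}=c_2 .
$$

Given $(u,j)$, the count $|J|$ is $\mathrm{Bin}(n,j/(VT))$. For each $\epsilon>0$, the second requirement thus holds with probability tending to one, uniformly over $j/T\ge V\kappa+\epsilon$. Since $j$ is uniform on $\{1,\dots,T\}$, we get $\liminf P(E_n)\ge c_2(1-V\kappa)$.

**What the rule sees.** Every point of tooth $(u,j)$ is within $h$ of $Z_u+4^jhe_1$. The points indexed by $J$ are therefore within $(4^j-2)h$ of $X_0$. The other points of comb $u$ are at distance at least $(3\cdot4^j-2)h$. If the $Z_u$ are more than $5R$ apart, the points of other combs are farther than $R\ge4^jh$. In that case, on $E_n$, all $k$ nearest neighbors of $X_0$ have indices in $J$.

Let $D_J$ be the subsample indexed by $J$. Let $\Psi(x;D_J)$ be the prediction after the other training points are replaced by fixed, very distant points. By (A.3), $\widehat\eta(X_0)=\Psi(X_0;D_J)$ in the situation just described. Put

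$$
\omega(w;D_J)=\sup_{\|x-X_I\|\le2w}|\Psi(x;D_J)-Y_I| .
$$

**The widths.** Fix $n$, and choose the $w_{jl}$ in lexicographic order of $(j,l)$. Condition on an assignment of addresses in $E_n$ for which $X_0$ is in tooth $(u,j)$ and the second largest level in that tooth is $l$. Both $X_0$ and $X_I$ are within $w_{jl}$ of $C_{uj}$. Every other point of $D_J$ uses a width that has already been chosen.

Let $D_J^0$ be $D_J$ with $X_I$ replaced by $C_{uj}$. Its law depends only on the earlier widths. Its inputs have a joint Lebesgue density, because $C_{uj}$ and each remaining input contain their own independent vector $\xi$. In particular they are almost surely distinct, and (A.1) gives $\omega(w;D_J^0)\to0$ almost surely as $w\to0$.

We obtain $D_J$ from $D_J^0$ by adding to one input an independent vector of norm at most $w_{jl}$. By continuity of translation in $L^1$, the total variation distance between their laws tends to zero as $w_{jl}\to0$, uniformly in the later widths. There are only finitely many assignments of addresses. We can therefore choose $w_{jl}$ so small that

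$$
P\big(\omega(w_{jl};D_J)>1/n\big)\le1/n
$$

conditionally on each assignment associated with $(j,l)$.

Since $\|X_0-X_I\|\le2w_{jl}$, averaging over the assignments proves the lemma. ∎

### C.2 Proof of Lemma 6

**The partition.** Let $v(x)=\min\{r:\mu(B(x,r))\ge q\}$, where $B(x,r)$ is the closed ball. This function is 1-Lipschitz, and it is positive off $\mathcal A$. Take $U$ uniform on $[0,1]$ and put $j(x)=\lfloor\log_2v(x)+U\rfloor$. Then

$$
v(x)/2<2^{j(x)}\le2v(x).
$$

For each $j$, cut the set $\{x\notin\mathcal A:j(x)=j\}$ by an independent, uniformly shifted grid of side $2^j/(4\sqrt d)$. The pieces form $\mathcal Q$, which we take independent of the sample. The cell of $x$ has diameter at most $v(x)/2$.

Suppose $x,x'\notin\mathcal A$ and $\|x-x'\|\le\delta v(x)$. The probability that $j(x)\ne j(x')$ is at most $-\log_2(1-\delta)\le2\delta$. The probability that the grid with index $j(x)$ separates the two points is at most $8d\delta$. So they lie in different cells with probability at most $10d\delta$.

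**At most one exposed pair per cell.** We may assume $nq\ge2$, since otherwise (6) is trivial. The open ball of radius $v(X)$ about $X$ has mass at most $q$, and the closed ball has mass at least $q$. By Chebyshev's inequality, except with probability

$$
\frac{nq}{(k-nq)^2}+\frac{nq}{(nq-1)^2}\le\frac5{nq},
$$

the open ball contains at most $k$ training points and $r_2\le v(X)$.

Suppose that this holds, that $F$ occurs, and that $X,X_{(1)}\in S$. Then $r_1<\delta v(X)$. Except with probability $10d\delta$, the two points share a cell $Q$. Every training point in $Q$ is among the $k$ nearest neighbors of $X$, and the sample points in $S$ are almost surely distinct. All other pairs of points in $Q\cap S$ are thus at distance at least $s>r_1$. So $X$ belongs to the unique closest pair in $Q\cap S$.

Among $X_0,\dots,X_n$, each set $Q\cap S$ contains at most two points with this last property. It contains none if it holds fewer than two sample points. Exchangeability now gives (6).

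Finally, for $n\ge2$,

$$
\begin{aligned}
\pi_n(p)&=\int_0^p(n+1)n\,z(1-z)^{n-1}\,dz\\
&\le\frac{(n+1)n}{(n-1)^2}\int_0^{(n-1)p}te^{-t}\,dt\ \le\ \frac{(n+1)n}{n-1}\cdot\frac{c_2\,p}2 ,
\end{aligned}
$$

where the last step is the definition of $c_2$. Substituting this into (6) with $q=k/(2n)$ gives (7). ∎
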